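# The cluster problem for factorable functions with discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract** The gap between a function and its McCormick relaxation does not shrink at a jump, so the usual analysis of the cluster problem does not apply. This paper counts the boxes that branch-and-bound in the original $n$ variables needs to prove a lower bound within $\varepsilon$ of the optimum. Finitely many factorizations are chosen first, and a linear term is then added to the objective. Under a generic transversality condition on smooth pieces, suitable factorizations need $O(\log(1/\varepsilon))$ boxes on average over a ball of linear terms. For every piecewise polynomial function, suitable factorizations need $O(\varepsilon^{-(n-2)/2})$ boxes for almost every linear term if $n\ge3$, and $O(\log(1/\varepsilon))$ if $n\le2$. This exponent is sharp when the intrinsic functions are the step, the positive part, rational powers, $\exp$ and $\log$. The obstruction is the insolvability of the quintic. For $n\ge4$, a second example requires $\Omega(\varepsilon^{-(n-3)/2})$ boxes on average, whichever univariate intrinsic functions are used.

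**Keywords** Global optimization · Discontinuous functions · McCormick relaxations · Cluster problem

**Mathematics Subject Classification** 90C26 · 65K05 · 14P10

## 1 Introduction

Consider the family of programs

$$f^*(c)=\inf_{x\in X}\; f(x)+c\cdot x, \tag{P}$$

where $X\subset\mathbb R^n$ is a box with nonempty interior and $f$ is bounded but possibly discontinuous. Wechsung and Barton [17] extended McCormick's relaxations [12] to such functions by admitting the step function $\pi$, with $\pi(t)=0$ for $t\le0$ and $\pi(t)=1$ otherwise. They gave conditions under which branch-and-bound converges without additional variables, and observed that convergence depends on the factorization.

The question studied here is how many boxes their method needs when the factorization is chosen as well as possible. For a single program the answer is trivial, since $f^*(0)+(f-f^*(0))^+$ is a factorization of $f$ with an exact lower bound. The factorization is therefore fixed before the linear term $c$, called the *tilt*, is known.

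For smooth functions, box counts are governed by the cluster problem [7, 18]. Near a nondegenerate minimizer, first-order bounds lead to about $\varepsilon^{-n/2}$ boxes, whereas second-order bounds leave a bounded number in each generation. Kannan and Barton [10] extended this analysis to constrained programs, and Bompadre and Mitsos [4] established second-order convergence of McCormick relaxations with smooth factors. At a jump, however, the pointwise order of convergence is zero. These works also analyze given bounding methods, and do not determine what the best factorization can achieve.

It is shown below that a transversal jump is harmless, because the relaxation of $\pi$ acts as an exact penalty. Without transversality, clustering can survive every refactorization. For piecewise polynomial functions with $n\ge3$ and the intrinsic functions listed in the abstract, the worst-case exponent is exactly $(n-2)/2$. The upper bounds generally use several factorizations at once, and the lower bounds allow this as well.

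Several ideas are borrowed. The average count uses Minty's parametrization [13]. The description of generic minimizers is in the spirit of [3, 6]. Summing over all implicants of a Boolean function goes back to Huffman [9]. Bajaj [1] applied Galois theory to the exact solution of optimization problems; here it limits the speed of approximate solution. The second lower bound uses slack factorizations [19] and is related to obstructions to lifts by small cones [8, 15]. For interval bounds of ReLU networks, an obstruction valid for all representations was proved in [14].

Section 2 defines the box counts and collects two properties of the relaxations. Section 3 proves the upper bounds, and Section 4 derives the lower bounds from two case studies. Two technical lemmas are proved in Appendix A.

**Notation** Boxes are compact, axis-parallel and possibly degenerate. The longest edge of a box $Y$ has length $w=w(Y)$. The lower semi-continuous envelope of $f$ on $X$ is $f_*$, and $t^+=\max(t,0)$. The letter $C$ denotes constants independent of $Y$ and $\varepsilon$.

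## 2 Relaxations near a discontinuity

### 2.1 Schemes and box counts

A *factorization* is a finite sequence of factors. Each is a variable, a real constant, a sum or product of earlier factors, or a univariate intrinsic function of an earlier factor. On a box $Y\subset X$, the procedure of [17, Definition 3] gives interval bounds and convex and concave relaxations
$$\underline v\le v^{cv}\le v\le v^{cc}\le\overline v$$
for each factor $v$. Products are relaxed by McCormick's four inequalities. The convex relaxation of $\varphi(v)$ is the minimum of $\varphi^{cv}$ over $[v^{cv}(x),v^{cc}(x)]$, and the concave one is analogous. Each result is clipped to the interval bounds.

Assumptions 1–3 of [17] hold throughout. Thus interval bounds stay in the domains of the intrinsic functions, whose relaxations are continuous and do not weaken on subintervals. All these data are assumed to be Borel. Then $f^{cv}$ does not decrease when the box shrinks [17, Theorem 5].

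Except in Theorem 4, intrinsic functions are bounded by their exact ranges and relaxed by their envelopes. For $\pi$ on $[a,b]$ with $a\le0<b$, these are
$$\pi^{cv}(t)=t^+/b,\qquad \pi^{cc}(t)=1-(-t)^+/|a|,$$
with $\pi^{cc}=1$ if $a=0$.

A factorization is *smooth* if its intrinsic functions are $C^\infty$ on open domains. Its interval bounds then have width $O(w)$, and its relaxations are within $O(w^2)$ of the function [4]. The first statement remains true if $t^+$ is also used.

**Definition 1** A *scheme* for $f$ is a finite list of factorizations of $f$. Its relaxation $f^{cv}_Y$ is the pointwise maximum of their convex relaxations on $Y$, and
$$\beta(Y,c)=\min_{x\in Y}\; f^{cv}_Y(x)+c\cdot x.$$
An *$\varepsilon$-certificate* is a finite cover of $X$ by boxes $Y\subset X$ with $\beta(Y,c)\ge f^*(c)-\varepsilon$.

**Definition 2** The *grid boxes* arise from $X$, generation by generation, by halving all edges. The number of grid boxes with $\beta(Y,c)<f^*(c)-\varepsilon$ is denoted by $N(c,\varepsilon)$.

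These are the boxes that best-bound search subdivides before its lower bound reaches $f^*(c)-\varepsilon$. The resulting certificate has at most $1+2^nN(c,\varepsilon)$ boxes. As is customary for the cluster problem, the cost of finding a good feasible point is not counted.

### 2.2 Local minorants and exact penalties

A *test* is a factorization with values in $\{0,1\}$. It *fires* on $Y$ if its interval bound on $Y$ is $[1,1]$.

**Lemma 1** *Let $f$ and $\psi$ be bounded factorable.*

(a) *If $T$ is a test and $\psi\le f$ wherever $T=1$, then $f$ has a factorization with $f^{cv}\ge\psi^{cv}$ on every box on which $T$ fires.*

(b) *The indicator of an open semialgebraic set $U$ is given by a test that fires on all boxes in a sufficiently small neighborhood of any given point of $U$.*

*Proof* For (a), take a constant $b\le\inf f$ and put $\tilde\psi=b+(\psi-b)T$. Then $f=\tilde\psi+(f-\tilde\psi)^+$. The second term has a nonnegative convex relaxation, and multiplication by $[1,1]$ preserves relaxations.

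For (b), the finiteness theorem [2, Theorem 2.7.2] gives finitely many polynomials with $U=\bigcup_k\bigcap_l\{P_{kl}>0\}$. Take $T=\pi\big(\sum_k\prod_l\pi(P_{kl})\big)$. □

Call $\pi(g)$ *undecided* on $Y$ if its interval bound is $[0,1]$.

**Lemma 2** *Let $g$ and $h$ be smooth factorizations, let $\delta,L>0$, and let $w$ be sufficiently small.*

(a) *If $\pi(g)$ is undecided on $Y$, then $|g|\le Cw$ on $Y$ and*
$$\delta\,(\pi(g))^{cv}\ge Lg^+-Cw^2,\qquad \delta\,(1-\pi(g))^{cv}\ge L(-g)^+-Cw^2 .$$

(b) *If $h\ge2\delta$ on $Y$, then $(\pi(g)h)^{cv}\ge\delta\,(\pi(g))^{cv}$. If $h\le-2\delta$ on $Y$, then $(\pi(g)h)^{cv}\ge h-Cw^2+\delta\,(1-\pi(g))^{cv}$.*

*Proof* In (a), the interval bound of $g$ contains zero and has width at most $Cw$. The two relaxations are therefore at least $(\pm g-Cw^2)^+/(Cw)$, and $\delta/(Cw)\ge L$ for small $w$.

Part (b) is immediate if the step is decided. Otherwise it follows from the McCormick inequalities $bh\ge\underline h\,b$ and $bh\ge h-\overline h(1-b)$ for $b\in[0,1]$. □

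## 3 Branch-and-bound with suitable factorizations

### 3.1 Transversal discontinuities

Let $g_1,\dots,g_q$ and $f_1,\dots,f_s$ be smooth factorizations, and suppose that
$$f(x)=f_{\iota(b)}(x),\qquad b=\big(\pi(g_1(x)),\dots,\pi(g_q(x))\big), \tag{1}$$
for some map $\iota:\{0,1\}^q\to\{1,\dots,s\}$. Every function built from smooth intrinsic functions and arbitrarily nested steps has this form. To see this, fix the outputs of the steps in all ways allowed by their bounds on $X$, and list the resulting arguments and values.

At $p\in X$, call $g_j$ and its bit $b_j$ *active* if $g_j(p)=0$. Let $\Lambda(p)$ be the set of indices $\iota(b)$ obtained by varying the active bits.

**Assumption 1** At every $p\in X$:

(a) The gradients of the active $g_j$, together with the normals of the facets of $X$ through $p$, are linearly independent.

(b) If several $i\in\Lambda(p)$ minimize $f_i(p)$, then for two of them $\nabla(f_i-f_{i'})(p)$ lies outside the span of the vectors in (a).

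This holds after almost every choice of constants is added to the $g_j$ and $f_i$. Indeed, Sard's theorem applies on each face of $X$ to every subfamily of the $g_j$, with or without one difference $f_i-f_{i'}$. Semi-continuity of $f$ is not assumed.

**Lemma 3** *Let $f$ be any bounded function and $\kappa,R>0$. Call a grid box $Y$ close for $c$ if some $x\in X$ within distance $\kappa w$ of $Y$ satisfies*
$$f(x)+c\cdot x<f^*(c)+\kappa w^2 .$$
*The number of close boxes in one generation, integrated over $|c|\le R$, is bounded independently of the generation.*

*Proof* Suppose $(x,c)$ and $(x',c')$ both satisfy the inequality. Comparing each point with the other gives $(c-c')\cdot(x-x')\le2\kappa w^2$. Hence
$$|x-x'|^2\le|(x-c)-(x'-c')|^2+4\kappa w^2. \tag{2}$$
Let $y$ be the center of $Y$, and put $Z_Y=\{y-c:\ |c|\le R,\ Y\text{ close for }c\}$. If $Z_Y$ meets $Z_{Y'}$, then (2) shows that $Y$ and $Y'$ are within $Cw$ of each other. Thus the sets $Z_Y$ have bounded overlap. They lie in a fixed ball, so the sum of their volumes is bounded. □

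**Theorem 1** *Let $f$ have the form* (1)*, let Assumption 1 hold, and let $R>0$. There is a scheme for which, as $\varepsilon\to0$,*
$$\int_{|c|\le R}N(c,\varepsilon)\,dc=O(\log(1/\varepsilon)).$$
*If $f=h_0+\sum_j\pi(g_j)h_j$ with smooth $h_j$, and Assumption 1 holds for the branches $h_0+\sum_jb_jh_j$, then this single factorization suffices.*

*Proof* It will be shown that each $p\in X$ has a neighborhood, a constant $\kappa$ and a factorization with the following property. For all small boxes $Y$ in the neighborhood and all $|c|\le R$, either $\beta(Y,c)\ge f^*(c)$, or
$$f(x)+c\cdot x<\beta(Y,c)+\kappa w^2\quad\text{for some }x\in X\text{ within }\kappa w\text{ of }Y. \tag{3}$$
Compactness then provides a scheme. Apart from finitely many generations, every box counted by $N$ is close, and none is counted once $\kappa w^2\le\varepsilon$. Lemma 3 gives the result.

By Assumption 1(a), the active $g_j$ and the coordinates of the active facets extend to a smooth coordinate system near $p$. In particular, $f_*(p)=\min_{i\in\Lambda(p)}f_i(p)$. Write $F_i(x)=f_i(x)+c\cdot x$.

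*Case 1: the minimizing index is not unique.* Take $i,i'$ from Assumption 1(b). Choose a curve $\gamma$ through $p$, contained in all active surfaces and facets, with $\nabla(f_i-f_{i'})(p)\cdot\gamma'(0)=1$. Both branches occur arbitrarily near each $\gamma(t)$. Uniformly for $|c|\le R$,
$$2f^*(c)\le F_i(\gamma(-t))+F_{i'}(\gamma(t))=2F_i(p)-t+O(t^2).$$
Hence $f^*(c)\le F_i(p)-2\delta$ for a fixed $\delta>0$. Apply Lemma 1 to the constant $f_*(p)-\delta$ on a small open cube around $p$. Then $\beta(Y,c)\ge f^*(c)$ near $p$.

*Case 2: the minimizing index $i$ is unique.* Consider all partial assignments of the active bits that exclude the branch $i$. For each, form the product of the corresponding factors $\pi(g_j)$ or $1-\pi(g_j)$. Let $\chi$ be $\pi$ of the sum of these at most $3^n$ products. For small $\delta>0$, the function $f_i+\delta\chi$ is a minorant of $f$ near $p$. Apply Lemma 1 to it.

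Let $J$ be the set of steps undecided on $Y$. If the decided bits exclude $i$, then $\chi$ fires, and $\beta(Y,c)\ge F_i(p)\ge f^*(c)$ in a small enough neighborhood.

Otherwise, call $j\in J$ *forced* if $b_j$ has the same value in all completions of the decided bits that select $i$. Let $z_j$ be the one of $\pi(g_j)$ and $1-\pi(g_j)$ that indicates the opposite value. One of the products in $\chi$ reduces to $z_j$ on $Y$, so $\chi^{cv}\ge3^{-n}z_j^{cv}$. Thus, for a fixed $\delta'>0$,
$$f^{cv}\ge f_i-Cw^2+\delta'\sum_{j\text{ forced}}z_j^{cv}. \tag{4}$$

Let $x$ attain $\beta(Y,c)$. In the local coordinates, obtain $x'$ from $x$ by setting to zero each forced $g_j$ that has the wrong sign. By (4) and Lemma 2(a), $F_i(x')\le\beta(Y,c)+Cw^2$. If $J$ is empty, this proves (3).

If $J$ is nonempty, define a point $x^j$ for each $j\in J$ as follows. Multiply the coordinate $g_j(x')$ by $|J|$, set the other coordinates in $J$ to zero, and keep the rest. Each $x^j$ lies in $X$ within $Cw$ of $Y$. It is a limit of points of $X$ that select $i$, since some completion selecting $i$ is compatible with the sign of $g_j(x')$. In the local coordinates, $x'$ is the mean of the $x^j$. Taylor's theorem gives $\min_jF_i(x^j)\le F_i(x')+Cw^2$, and (3) follows.

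Finally, consider the single factorization in the statement. Near $p$, each active term has interval lower bound at least $\min(0,h_j(p))-o(1)$. The total bound is therefore at least $f_*(p)-o(1)$, which suffices in Case 1. In Case 2 all active $h_j(p)$ are nonzero. Lemma 2(b) then gives (4), and it gives a fixed positive penalty when a decided bit excludes $i$. □

*Remark 1* The single factorization uses the form in [17, Remark 1]. The choice of form matters. The convex relaxation of $\pi(x)\cdot1+(1-\pi(x))\cdot1$ vanishes at $0$ on every interval $[-r,r]$.

### 3.2 Arbitrary piecewise polynomial functions

Call $f$ *piecewise polynomial* if $X$ is partitioned into finitely many semialgebraic sets $S_i$, with $f$ equal to a polynomial $f_i$ on $S_i$. These are the functions obtainable with $\pi$ as the only intrinsic function. The objective of the hybrid system in [17, Section 4.2] is an example.

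**Theorem 2** *Every piecewise polynomial function has a scheme, using only $\pi$ and $t^+$, such that for almost every $c$*
$$N(c,\varepsilon)=\begin{cases}O(\log(1/\varepsilon))&\text{if }n\le2,\\ O(\varepsilon^{-(n-2)/2})&\text{if }n\ge3.\end{cases}$$
*The constants may depend on $c$.*

*Proof* Let $Z_i$ be the closure of $S_i$, and again write $F_i(x)=f_i(x)+c\cdot x$.

*Step 1: generic minimizers.* The function $f^*$ is concave and semialgebraic. Outside a null set, the tilts form finitely many connected open semialgebraic cells. On each, $f^*$ is analytic and its Hessian has constant rank $d$. The unique minimizer of $f_*(x)+c\cdot x$ is $x_c=\nabla f^*(c)$.

Insert $c'=c-t(x-x_c)$, with $t>0$ small, into $f_*(x)+c'\cdot x\ge f^*(c')$. Taylor expansion gives, for some $\eta>0$,
$$f_*(x)+c\cdot x\ge f^*(c)+\eta|x-x_c|^2\qquad(x\in X). \tag{5}$$

The image of a cell has an irreducible Zariski closure $V$ of dimension $d$. Fix polynomials $e=(e_1,\dots,e_{n-d})$ that vanish on $V$ and have generically independent gradients there. For almost every $c$ in the cell, $x_c$ avoids any prescribed semialgebraic set of dimension less than $d$. Hence the following may be assumed.

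- Near $x_c$, the set $V$ is the manifold $\{e=0\}$, the gradients of $e$ are independent, and $c'\mapsto x_{c'}$ is a submersion onto $V$.
- If $i$ is *low*, meaning that $x_c\in Z_i$ and $f_i(x_c)=f_*(x_c)$, then $f_i=f_*$ on $V$ near $x_c$.

Let $p(x)$ be the nearest point of $V$. For low $i$, the restriction of $F_i$ to $V$ has a local minimum at $x_c$. So $\nabla F_i(x_c)=\nabla(\nu_i\cdot e)(x_c)$ for some vector $\nu_i$, and
$$F_i(x)=F_i(p(x))+\nu_i\cdot e(x)+o(\|e(x)\|)\qquad(x\to x_c). \tag{6}$$
Here $\|\cdot\|$ is the $\ell_1$ norm. For $d<n$, let $\hat Z_i$ be the closure of
$$\{(x,\,e(x)/\|e(x)\|):\ x\in Z_i,\ e(x)\ne0\}.$$
It is claimed that
$$\nu_i\cdot u>0\quad\text{whenever $i$ is low and }(x_c,u)\in\hat Z_i. \tag{7}$$

Take a sequence $x^k\in Z_i$ realizing $(x_c,u)$. Then $p(x^k)$ is the minimizer for some tilts $c^k\to c$. Comparing $x^k$ with $p(x^k)$ and using (6) gives $\nu_i\cdot u\ge0$. The same argument applies to all nearby tilts with minimizer $x_c$. These form a manifold of dimension $n-d$, and their vectors $\nu_i$ fill a neighborhood of the original one. This proves (7).

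*Step 2: the scheme.* For each cell with $d<n$, write the complement of $\hat Z_i$ as $\bigcup_k\bigcap_l\{P_{kl}>0\}$. Take $D$ larger than all degrees, and put
$$\tilde P_{kl}(x)=\|e\|^D P_{kl}(x,e/\|e\|).$$
Evaluate this as a form of degree $D$ in $e$ and $\|e\|$, with polynomial coefficients in $x$. The test $\pi\big(\sum_k\prod_l\pi(\tilde P_{kl})\big)$ vanishes on $Z_i$.

Add these tests over all cells, add the test of Lemma 1(b) for the complement of $Z_i$, and apply $\pi$. The result is a test $T_i$ that vanishes on $Z_i$.

For every nonempty index set $\Lambda$, apply Lemma 1(a) to $\min_{i\in\Lambda}f_i$, written with $t^+$, and the test $\prod_{i\notin\Lambda}T_i$. Let $\Lambda(Y)$ consist of the $i$ for which $T_i$ does not fire on $Y$. Then, for $y\in Y$,
$$\beta(Y,c)\ge\min_{i\in\Lambda(Y)}F_i(y)-Cw. \tag{8}$$
Near any point $x$, the set $\Lambda(Y)$ contains only indices with $x\in Z_i$. By (5) and compactness, only finitely many boxes outside a given neighborhood of $x_c$ are ever counted.

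*Step 3: $d\le n-2$ or $d=0$.* Let $i$ be low. By (7), there is $\eta'>0$ such that the pairs $(y,u)$ with $y$ near $x_c$, $\|u\|=1$ and $\nu_i\cdot u\le\eta'$ lie in a compact set disjoint from $\hat Z_i$.

If $(y,e(y)/\|e(y)\|)$ is such a pair, then for some $k$ all $\tilde P_{kl}(y)$ exceed a fixed positive multiple of $\|e(y)\|^D$. For $\|e(y)\|\ge w$, their interval bounds have width $O(w\|e(y)\|^{D-1})$. Consequently, $i\in\Lambda(Y)$ implies $\|e(y)\|\le Cw$ or $\nu_i\cdot e(y)>\eta'\|e(y)\|$.

Indices in $\Lambda(Y)$ that are not low satisfy $F_i(x_c)>f^*(c)$. Combining (5), (6) and (8) therefore gives, near $x_c$,
$$\beta(Y,c)\ge f^*(c)+\eta''\big(|p(y)-x_c|^2+\|e(y)\|\big)-Cw$$
with $\eta''>0$. Each generation contributes $O(w^{-d/2})$ boxes, and none once $Cw\le\varepsilon$. The total is $O(\varepsilon^{-d/2})$ for $d\ge1$ and $O(\log(1/\varepsilon))$ for $d=0$.

*Step 4: the remaining cases.* It suffices to obtain, near $x_c$,
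$$\beta(Y,c)\ge f^*(c)+\eta''\operatorname{dist}(x_c,Y)^2-Cw^2, \tag{9}$$
since this gives $N=O(\log(1/\varepsilon))$. If $d=n$, then almost every $x_c$ lies in the interior of one $S_i$. Then $\Lambda(Y)=\{i\}$, and (9) follows from (5) and the second-order relaxation of $f_i$.

If $d=n-1$, then near almost every $x_c$ each open side of $V$ lies in one $S_j$ or outside $X$. Suppose both sides carry low indices $i$ and $j$. By (6) and (7),
$$f_*=f_i+(f_j-f_i)^+$$
near $x_c$. The convex relaxation of this expression has error $O(w^2)$, which gives (9).

Otherwise let $i$ be the index of the low side, or any low index if neither side is low. On $X$ near $x_c$,
$$f_*=f_i+\sum(f_j-f_i)\,\pi(\pm e),$$
with one term for each side in $X$ that is not low. Each such term has $f_j(x_c)>f_i(x_c)$. If a step fires, Lemma 2(b) gives a fixed positive penalty. If it is undecided, Lemma 2 allows a point $x$ on its side to be replaced by $p(x)$ at a cost $O(w^2)$. Again (5) gives (9).

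Only finitely many expressions $\psi$ occur in this step. Add each to the scheme by Lemma 1, taking for $U$ the interior of $\{x: x\notin X\text{ or }\psi(x)\le f(x)\}$. □

## 4 Case studies

Two functions are now given for which clustering cannot be removed. The lower bounds concern all certificates, and therefore every rule for branching on the original variables.

Let $k\in\{2,3\}$, $d=n-k\ge1$ and $X=[-1,1]^n$. Let $A$ be the $k\times n$ matrix with entries $A_{jl}=l^{\,j-1}$, and write $u=Ax$. All maximal minors of $A$ are nonzero, so any $d$ coordinates parametrize $M=\ker A$.

For $k=2$, the function is
$$f(x)=\tfrac12|x|^2+\pi(-u_2)+\pi\big(u_1^5+(x_1+2)u_1u_2^4-u_2^5\big). \tag{10}$$
For $k=3$, it is
$$f(x)=\tfrac12|x|^2+\pi(-u_3)+\pi\big(u_1^2+u_2^2-u_3^2\big). \tag{11}$$
Both steps vanish exactly when $Ax$ lies in a convex cone $K(x)$. In (11) this is a fixed circular cone. In (10) it is the wedge
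$$K(x)=\{u:\ u_2\ge0,\ u_1\le\alpha(x_1+2)\,u_2\},$$
where $\alpha(y)\in(0,1)$ is the unique real root of $t^5+yt-1$.

### 4.1 From first-order loss to box counts

For $q\in M\cap X$, let $\mathcal N(q)$ consist of the vectors $\nu$ with $|\nu|\le\lambda$ and $\nu\cdot u\ge0$ on $K(q)$. The cones vary in a Lipschitz manner, and $Ax=A(x-q)$. Thus $\lambda\in(0,1]$ can be fixed so that $\lambda|Ax|\le\frac14$ on $X$ and
$$\nu\cdot Ax\ge-\lambda\operatorname{dist}(Ax,K(x))-\tfrac14|x-q|^2\qquad(\nu\in\mathcal N(q)). \tag{12}$$
It follows that $q$ solves (P) for $c=A^{\mathsf T}\nu-q$, with $f^*(c)=-\frac12|q|^2$.

Let $\Omega=\{p\in M:|p|<\frac12\}$. For $p\in\Omega$ and a set $I$ of $k$ coordinates, let $B=B_I(p,r)$ be the box centered at $p$ with radius $r$ in these coordinates and radius zero in the others. Given a scheme, define
$$\phi(x)=f_B^{cv}(x)-\tfrac12|p|^2-p\cdot(x-p),\qquad L_I(p,r,\nu)=-\frac1r\min_{x\in B}\big(\phi(x)+\nu\cdot Ax\big).$$

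**Lemma 4** *Suppose there is $\delta>0$ with the following property. For every small $r$, the points $p\in\Omega$ that admit $\nu\in\mathcal N(p)$ with $L_I(p,r,\nu)\ge\delta$ for all $I$ have measure at least $\delta$ in $M$.*

*Then there is $\delta'>0$ such that, for every small $\varepsilon$, there is a set of tilts in the unit ball, of measure at least $\delta'$, for which every $\varepsilon$-certificate has at least $\delta'\varepsilon^{-d/2}$ boxes.*

*Proof* Put $r=8\varepsilon/\delta$. Call $(p,\nu)$ *bad* if $p\in\Omega$, all $L_I(p,r,\nu)\ge\delta/2$, and $\nu\in\mathcal N(q)$ for all $q\in M$ with $|q-p|\le\sqrt\varepsilon$.

The functions $L_I$ are uniformly Lipschitz in $\nu$. The convex sets $\mathcal N(p)$ vary continuously and contain balls of a fixed radius. Hence the measure of the bad pairs is bounded below independently of $\varepsilon$.

For $(q,\nu)$, let $\mu(q,\nu)$ be the fraction of points $p\in M$ with $|p-q|\le\sqrt\varepsilon$ for which $(p,\nu)$ is bad. By Fubini's theorem, $\int\mu$ equals the measure of the bad pairs. Since $\mu\le1$ and its support is bounded, $\mu\ge\delta_1$ on a set of measure at least $\delta_1$, for a fixed $\delta_1>0$. The linear isomorphism $(q,\nu)\mapsto c=A^{\mathsf T}\nu-q$ maps this set into the unit ball.

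Fix such a tilt, and a bad pair $(p,\nu)$ with $|p-q|\le\sqrt\varepsilon$. For every $I$,
$$\beta(B_I(p,r),c)-f^*(c)\le-\tfrac12\delta r+\tfrac12|p-q|^2+\sqrt k\,r|p-q|<-\varepsilon .$$
By monotonicity, no box $Y$ of a certificate contains any $B_I(p,r)$. If $p\in Y$, then at least $d$ coordinates of $p$ are therefore within $r$ of the corresponding bounds of $Y$. Such points of $M$ have measure $O(r^d)$. The certificate must cover a set of them whose measure is of order at least $\varepsilon^{d/2}$, and the claim follows. □

### 4.2 A wedge whose slope solves a quintic

Call a scheme *elementary* if its intrinsic functions are among $\pi$, $t^+$, $t^2$, $\exp$, $\log$ and the powers $t^a$ with $a$ rational. The powers are defined for $t>0$, and also at $0$ if $a>0$.

**Theorem 3** *Let $n\ge3$. For every elementary scheme for* (10)*, there is $\delta'>0$ with the following property. For every small $\varepsilon$, there is a set of tilts in the unit ball, of measure at least $\delta'$, for which every $\varepsilon$-certificate has at least $\delta'\varepsilon^{-(n-2)/2}$ boxes.*

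*Proof* For $p\in\Omega$, let $E_p$ be the smallest subfield of $\mathbb R$ that contains the coordinates of $p$ and the constants of the scheme, and is closed under $\exp$ and under $\log$ of positive elements. It is first shown that
$$\alpha(p_1+2)\notin E_p\quad\text{for almost every }p. \tag{13}$$

Otherwise one of countably many expressions in $p$, each analytic on its open domain, agrees with $\alpha(p_1+2)$ on a set of positive measure. It then agrees on an open set. Restriction to a line shows that $\alpha$ is an elementary function.

Now $\alpha$ is a branch of the inverse of $y=(1-t^5)/t$. This map has degree five, and its critical points $t^5=-1/4$ are simple with distinct critical values. Its monodromy group is transitive and contains a transposition, so it is $S_5$. An algebraic function with unsolvable monodromy group is not representable by quadratures, and in particular is not elementary [11]. This proves (13).

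Fix $p$ as in (13) and a pair $I$. Write $\alpha=\alpha(p_1+2)$, and take $\nu=\frac\lambda2(-1,\alpha)\in\mathcal N(p)$. The function $L(r)=L_I(p,r,\nu)$ is nonnegative because $\phi(p)\le0$. It is globally subanalytic, since $\exp$ and $\log$ are evaluated only on compact subintervals of their domains. As $r\downarrow0$, it is therefore eventually zero or asymptotic to a positive multiple of a rational power of $r$ [5].

Suppose that $L(r)\to0$. Then $L(r)<r^\gamma$ for small $r$ and some rational $\gamma\in(0,1)$. Use $\xi=Ax/r$ as coordinates on $B$. Their range contains a fixed open disc $\Delta$ around $0$. Choose a positive multiple $\xi^*$ of $(\alpha,1)$ with $2\xi^*\in\Delta$, and let $x^1$ have coordinates
$$\xi^1=\xi^*+(4r^\gamma/\lambda,\,0).$$
Then $\nu\cdot\xi^1=-2r^\gamma$, so $\phi(x^1)>r^{1+\gamma}$.

By Lemma 5 in Appendix A, there is an affine function $\ell\le\phi$ on $B$, whose coefficients are Puiseux series in $r$ over $E_p$, such that
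$$\ell(2x^1-p)\ge2\phi(x^1)-\phi(p)-r^{1+\gamma}>r^{1+\gamma}.$$
Fix $\xi\in\Delta$ in the interior of $K(p)$. For small $r$, the corresponding point $x$ has $Ax\in K(x)$, so
$$\ell(x)\le\phi(x)\le\tfrac12|x-p|^2\le r^2 .$$
Thus the gradient $G$ of $\ell$ with respect to $\xi$ satisfies $G\cdot(2\xi^1-\xi)>0$.

Divide $G$ by the largest absolute value of its entries, and let $r\downarrow0$. The limit is a nonzero vector $\bar G\in E_p^2$ with $\bar G\cdot(2\xi^*-\xi)\ge0$ on $K(p)\cap\Delta$. Varying $\xi$ along the ray through $\xi^*$ gives $\bar G_1\alpha+\bar G_2=0$. Hence $\alpha\in E_p$, contrary to (13).

So $\liminf_{r\downarrow0}L_I(p,r,\nu)>0$ for almost every $p$ and all $I$. On some set of positive measure these lower bounds are uniform, and Lemma 4 applies. □

In particular, no elementary scheme for (10) has $N(c,\varepsilon)=o(\varepsilon^{-(n-2)/2})$ for almost every $c$. The exponent in Theorem 2 is sharp for such schemes.

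*Remark 2* The wedge is bounded by two analytic surfaces that cross transversally, so the obstruction is algebraic. If $\alpha$ is admitted as an intrinsic function, the last term of (10) can be written as $\pi(u_1-\alpha(x_1+2)u_2)$. Lemma 2 and (12) then give (9) for all tilts used above, and the count becomes logarithmic.

### 4.3 A circular cone

No additional univariate function helps in the second example.

**Theorem 4** *Let $n\ge4$, and consider any scheme for* (11)*, with arbitrary univariate intrinsic functions subject to the standing assumptions of Section 2.1. The conclusion of Theorem 3 holds with $\delta'\varepsilon^{-(n-3)/2}$ boxes.*

*Proof* Let the scheme have $m$ factors in total. Take $Q>\binom n3 4^{5m}$ distinct unit vectors $a_1,\dots,a_Q\in\mathbb R^2$, and put $\nu^i=\frac\lambda2(-a_i,1)\in\mathcal N(p)$.

Fix $p$, $I$ and $r$. For a small constant $\rho\le\frac12$ depending only on $A$, there are points $x^j\in B$ with $Ax^j=\rho r(a_j,1)$. Put $x^0=p$, and let $v^j\in\mathbb R^m$ be the vector of all factor values at $x^j$.

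Define a polyhedron $\mathcal P\subset\mathbb R^m$, with one coordinate for each factor, by the following conditions:

- the equations for constants and sums, and equality of the outputs of all factorizations, whose common value is denoted by $v_{\rm out}$;
- the interval bounds on $B$, and McCormick's inequalities for each product;
- for each univariate factor $v_l=\varphi(v_{l'})$, membership of $(v_{l'},v_l)$ in the convex hull of the points $(v^j_{l'},v^j_l)$, $0\le j\le Q$.

All $v^j$ lie in $\mathcal P$, and there are at most $5m$ conditions besides the equations. Each of the convex hulls lies between the graphs of $\varphi^{cv}$ and $\varphi^{cc}$. By induction over the factors, every $v\in\mathcal P$ with variable part $x$ satisfies $v_l^{cv}(x)\le v_l\le v_l^{cc}(x)$; compare [16]. In particular, $v_{\rm out}\ge f_B^{cv}(x)$.

Let $r\le\delta\le\frac16$, and suppose that $L_I(p,r,\nu^i)\le\delta$. Then
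$$\ell_i(v)=\delta+\frac1r\Big(v_{\rm out}-\tfrac12|p|^2-p\cdot(x-p)+\nu^i\cdot Ax\Big)$$
is nonnegative on $\mathcal P$. Moreover, $\ell_i(v^0)=\delta$, and for $j\ge1$
$$\ell_i(v^j)=\delta+\frac{|x^j-p|^2}{2r}+\frac{\rho\lambda}2(1-a_i\cdot a_j).$$
Thus $\ell_i(v^i)\le3\delta$. For $j\ne0,i$, the value lies in $[\gamma,1]$, where $\gamma>0$ is independent of $p$, $I$, $r$ and $\delta$.

For small enough $\delta$, Lemma 6 in Appendix A shows that at most $4^{5m}$ indices $i$ have this property. By the choice of $Q$, some $\nu^i$ has $L_I(p,r,\nu^i)>\delta$ for all $I$. This holds for every $p\in\Omega$ and $r\le\delta$, so Lemma 4 applies. □

## 5 Conclusion

Under transversality, step function relaxations achieve a logarithmic average box count, although their pointwise gap does not vanish. For general piecewise polynomial functions in $n\ge3$ variables, the best elementary schemes have worst-case exponent exactly $(n-2)/2$ under generic tilts. For $n\ge4$, no library of univariate functions brings this exponent below $(n-3)/2$. Whether some library attains that value is left open.

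The general schemes of Section 3 are existence results, and no bound on their length is claimed. The lower bounds do not cover range reduction, multivariate intrinsic functions, or branching on auxiliary variables.

## References

1. Bajaj C (1988) The algebraic degree of geometric optimization problems. Discrete & Computational Geometry 3:177–191
2. Bochnak J, Coste M, Roy MF (1998) Real Algebraic Geometry. Springer, Berlin
3. Bolte J, Daniilidis A, Lewis AS (2011) Generic optimality conditions for semialgebraic convex programs. Mathematics of Operations Research 36:55–70
4. Bompadre A, Mitsos A (2012) Convergence rate of McCormick relaxations. Journal of Global Optimization 52:1–28
5. van den Dries L (1986) A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bulletin of the American Mathematical Society 15:189–193
6. Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. SIAM Journal on Optimization 26:513–534
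7. Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. Journal of Global Optimization 5:253–265
8. Fawzi H (2019) On representing the positive semidefinite cone using the second-order cone. Mathematical Programming 175:109–118
9. Huffman DA (1957) The design and use of hazard-free switching networks. Journal of the ACM 4:47–62
10. Kannan R, Barton PI (2017) The cluster problem in constrained global optimization. Journal of Global Optimization 69:629–676
11. Khovanskii A (2014) Topological Galois Theory. Springer, Heidelberg
12. McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming 10:147–175
13. Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal 29:341–346
14. Mirman M, Baader M, Vechev M (2021) The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235
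15. Saunderson J (2020) Limitations on the expressive power of convex cones without long chains of faces. SIAM Journal on Optimization 30:1033–1047
16. Tsoukalas A, Mitsos A (2014) Multivariate McCormick relaxations. Journal of Global Optimization 59:633–662
17. Wechsung A, Barton PI (2014) Global optimization of bounded factorable functions with discontinuities. Journal of Global Optimization 58:1–30
18. Wechsung A, Schaber SD, Barton PI (2014) The cluster problem revisited. Journal of Global Optimization 58:429–438
19. Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43:441–466

## A Two lemmas on affine minorants

Let $\mathbb K$ be the field of convergent real Puiseux series in $r$, regarded as germs as $r\downarrow0$. Let $\mathbb F\subset\mathbb K$ consist of the series with coefficients in $E_p$. Inequalities between germs are understood for all small $r$.

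**Lemma 5** *Consider an elementary scheme on $B=B_I(p,r)$. Let $x^1\in\mathbb K^n$ be such that $x^1$ and $x^2=2x^1-p$ lie in $B$. For every positive $\eta\in\mathbb K$, there is an affine function $\ell\le f_B^{cv}$ on $B$, with coefficients in $\mathbb F$, such that*
$$\ell(x^2)\ge2f_B^{cv}(x^1)-f_B^{cv}(p)-\eta. \tag{14}$$

*Proof* Both fields are closed under rational powers of positive elements, under $\exp$ of bounded elements, and under $\log$ of elements with a finite positive limit. Each continuous intrinsic function is convex or concave, so its envelopes are the function itself and a secant. Hence all interval bounds, and all values of relaxations at $p$, lie in $\mathbb F$. The values at $x^1$ lie in $\mathbb K$.

If $z$ minimizes $\varphi^{cv}$, the composition rule can be written as
$$\max\big\{\varphi^{cv}(\max(v^{cv},z)),\ \varphi^{cv}(\min(v^{cc},z))\big\}.$$
Here $z$ can be taken to be an endpoint or zero. The concave rule is symmetric. Consequently, all functions $v^{cv}$ and $-v^{cc}$, and $f_B^{cv}$, are built from affine functions over $\mathbb F$ by three operations:

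- linear combinations with nonnegative coefficients in $\mathbb F$;
- maxima;
- composition with convex nondecreasing univariate functions $\psi$ of the kind just displayed.

The assertion is proved for every function so obtained, by induction. It is clear for affine functions and linear combinations. For a maximum, use the argument that attains it at $x^1$.

Consider $\psi\circ h$, and put $t_0=h(p)\in\mathbb F$ and $t_1=h(x^1)$. There is a point
$$t'=t_0+\tau(t_1-t_0)\in\mathbb F,\qquad 1\le\tau\le2,$$
in the domain of $\psi$. If $t_1=t_0$ this is trivial. Otherwise add to $t_0$ a monomial with rational coefficient that lies between $t_1-t_0$ and $2(t_1-t_0)$, and clip the result to the domain.

There is a line $T\le\psi$ with nonnegative slope and coefficients in $\mathbb F$ such that $T(t')\ge\psi(t')-\eta/4$. A one-sided tangent serves, or a constant if the domain is a point. The only exception is a root $t^a$ at zero, where the tangent at a sufficiently high power of $r$ serves.

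Since $T(t_0)\le\psi(t_0)$ and $1-2/\tau\le0$, convexity gives
$$T(2t_1-t_0)\ge\psi(t_0)+\frac2\tau\big(\psi(t')-\psi(t_0)\big)-\frac\eta2\ge2\psi(t_1)-\psi(t_0)-\frac\eta2 .$$
Compose $T$ with an affine minorant of $h$ given by induction, with tolerance $\eta/(2+2T')$, where $T'$ is the slope of $T$. The result satisfies (14) for $\psi\circ h$. □

**Lemma 6** *For all positive integers $Q,s$ and every $\gamma>0$, there is $\delta>0$ with the following property. Let a polyhedron $\mathcal P$ be given by linear equations and $s$ conditions $H_l(v)\in\mathcal C_l$, where each $H_l$ is an affine map to $\mathbb R^2$ and each $\mathcal C_l$ is a convex polyhedron. Let $v^0,\dots,v^Q\in\mathcal P$.*

*Then at most $4^s$ indices $i\ge1$ admit an affine function $\ell_i\ge0$ on $\mathcal P$ with*
$$\ell_i(v^0)\le\delta,\qquad\ell_i(v^i)\le\delta,\qquad\gamma\le\ell_i(v^j)\le1\quad(j\ne0,i).$$

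*Proof* Assume $\delta\le1$. By Farkas' lemma, $\ell_i=\sum_l\ell_{il}\circ H_l$ on $\mathcal P$, where each $\ell_{il}$ is affine and nonnegative on $\mathcal C_l$.

Fix $l$, put $z^j=H_l(v^j)$, and let $\bar z$ be the mean of $z^0,\dots,z^Q$. If $\ell_{il}(\bar z)\le2\sqrt\delta$, then all $\ell_{il}(z^j)\le2(Q+1)\sqrt\delta$.

For the remaining $i$, the functions $\ell_{il}-\ell_{il}(z^0)$ are linear in $z-z^0$ and take values in $[\sqrt\delta,1]$ at $\bar z$. They lie in an open half-plane of a two-dimensional space. Hence two of them, with indices $i_+$ and $i_-$, generate all the others with nonnegative coefficients. The coefficients sum to at most $1/\sqrt\delta$. Thus $\ell_{il}$ differs by at most $\sqrt\delta$ from a nonnegative combination of $\ell_{i_+l}$ and $\ell_{i_-l}$.

Summing over $l$ gives numbers $a_{it},b_{tj}\ge0$ with
$$\Big|\ell_i(v^j)-\sum_{t=1}^{2s}a_{it}b_{tj}\Big|\le2s(Q+1)\sqrt\delta .$$
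Put $\theta=\delta+2s(Q+1)\sqrt\delta$, and choose $\delta$ so small that $\theta\le1$ and $4s\sqrt\theta<\gamma-\theta$. Discard zero rows of $b$ and rescale so that $\max_jb_{tj}=1$. Then $a_{it}\le2$.

Assign to each index $j$ the set $\{t:b_{tj}\ge\sqrt\theta\}$. If there were more than $4^s$ admissible indices, two of them, $i\ne j$, would have the same set. For $t$ in this set, $a_{it}b_{ti}\le\theta$ gives $a_{it}\le\sqrt\theta$. For the other $t$, one has $a_{it}b_{tj}\le2\sqrt\theta$. Therefore
$$\gamma-\theta\le\sum_ta_{it}b_{tj}\le4s\sqrt\theta,$$
a contradiction. □
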